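# Safe Model Selection in Contextual Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection when every deployed policy has to be good, and not only their average. A master receives $M$ black-box bandit algorithms, one of which has regret at most $U(n)$ after $n$ steps. We give a master whose instantaneous regret, with high probability, stays below a fixed non-increasing envelope in all $T$ rounds. The envelope sums to

$$\tilde O\Big(M\,U(T/M)+\min_{n\le T}\big\{T\,U(n)/n+W(n)\big\}\Big).$$

Here $W$ is determined by the eluder dimension of the rewards at a *single* context, and the rewards may depend on the context arbitrarily. The first term is the usual price of model selection. The second is the price of safety, and it does not depend on $M$. We prove lower bounds for black-box masters that match up to logarithms for finite action sets and for all linear, kernel and Lipschitz classes. For a constant number of bases and any symmetric convex class, safety is free up to logarithms exactly when $W(T)=\tilde O(U(T))$.

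## 1 Introduction

A practitioner with several bandit algorithms at hand rarely knows which one suits the problem. A model selection master finds out by trying them on live traffic. Its guarantee concerns cumulative regret, so at any moment it may be serving a very poor policy.

Consider a service that wants to replace its current policy by the best of many learning algorithms. Most candidates may be misspecified, and even the best one occasionally proposes a bad policy in order to explore. The operator wants two things: the service should never fall noticeably below its current quality, and it should be close to optimal at every late time.

Model selection for bandits goes back to Maillard and Munos (2011) and to CORRAL (Agarwal et al., 2017). Pacchiano et al. (2020a) handle black-box stochastic bases. From a base with regret $dn^\alpha$ they obtain regret $\tilde O(dM^{1-\alpha}T^\alpha)$. Their main tool is a smoothing step that replays past policies, which gives a decreasing bound on instantaneous regret. That bound covers only the replay steps of a well-specified base. It does not cover the learning steps or the master. The later regret balancing methods (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020b, 2023) also control cumulative regret.

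Per-round guarantees are known for algorithms designed for particular models. Liu et al. (2024) prove them for multi-armed bandits, linear bandits and tabular MDPs. Their guarantee concerns the arm actually pulled, whereas ours concerns the conditional expected reward of the round. Conservative bandits (Wu et al., 2016) protect a baseline cumulatively. Stage-wise versions impose a constraint in each round (Moradipari et al., 2020; Pacchiano et al., 2021; Li et al., 2023; Hu et al., 2025). None of these works selects among arbitrary learning algorithms.

In this work we determine what per-round guarantees cost in black-box model selection. The main finding is that **the prices of selection and safety add**. Take $U(n)=d\sqrt n$ and no structure on the actions. Making an ordinary master safe after the fact gives $M^{1/3}(dT)^{2/3}$, but the optimal rate is $d\sqrt{MT}+(dT)^{2/3}$. With $K\le d^2M^2$ actions, the second term disappears. We then get instantaneous regret $\tilde O(d\sqrt{M/t})$ in every round, whatever the contexts and bases are.

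Two ideas give the upper bound.

- **We certify each proposal before playing it, using observations that its base never sees.** The estimator is a minimax linear estimator (Donoho, 1994; Kallus, 2018) built separately at each context. It uses the actions that earlier policies would have taken there, as in Xu and Zeevi (2020). No covering number appears.
- **We start the bases after independent random delays.** Their bad proposals then rarely coincide, so each base may use the whole risk allowance up to a logarithm. Random delays are a classical device in scheduling (Leighton et al., 1994).

We also use the replayed average policy of Pacchiano et al. (2020a), an elimination test in the spirit of Pacchiano et al. (2020b), and mixing with a safe policy as in Li et al. (2023).

## 2 Problem statement

The action set $\mathcal A$ is finite and the context set $\mathcal X$ is countable. This only avoids measurability issues, and the general bounds do not depend on their sizes. Contexts are i.i.d. from an unknown distribution. Action $a$ at context $x$ yields a reward in $[-1,1]$ from a fixed distribution with mean $f(x,a)$.

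The master knows compact convex sets $H_x=-H_x\subseteq[-1,1]^{\mathcal A}$ such that $f(x,\cdot)\in H_x$. Nothing links different contexts. The choice $H_x=[-1,1]^{\mathcal A}$ makes no assumption at all.

The value of a policy $\pi:\mathcal X\to\mathcal A$ is $V(\pi)=\mathbb E f(x,\pi(x))$, extended linearly to mixtures. An instance includes a policy class $\Pi$, which is not given to the master. Let $V^*=\sup_{\pi\in\Pi}V(\pi)$.

A base algorithm proposes $\pi_1\in\Pi$, receives one observation of that policy, proposes $\pi_2\in\Pi$, and so on. It is **$(U,\delta)$-bounded** if, with probability at least $1-\delta$,

$$\sum_{s\le n}\big(V^*-V(\pi_s)\big)\le U(n)\qquad\text{for all }n\le T.$$

A base that proposes mixtures can draw its proposal from the mixture, which adds $\tilde O(\sqrt n)$ to $U$. The function $U$ is known, concave and non-decreasing, with $U(0)=0$ and $U(n)\ge\sqrt n$. There are $M\le T$ bases.

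The master also has a baseline $\pi_0\in\Pi$ and a number $v_0\in[-1,V(\pi_0)]$. It may start any number of copies of each base. In round $t$ it chooses a distribution $q_t$ over the baseline and the policies proposed so far, and plays a draw from $q_t$. It may pass the observation to one copy whose current proposal was played.

Thus $V(q_t)$ is the expected reward of round $t$ given the entire past, including the master's earlier coin tosses. A deterministic sequence $\phi_1,\dots,\phi_T$ is an **envelope** if, with high probability,

$$V^*-V(q_t)\le\phi_t\qquad\text{for all }t\le T. \tag{1}$$

We want to minimize $\Phi=\sum_{t\le T}\phi_t$, which also bounds the cumulative regret.

**Complexity.** Following Russo and Van Roy (2013), call $a_1,\dots,a_J$ an *eluder sequence at scale $w$* if there are a context $x$ and $h_1,\dots,h_J\in H_x$ with

$$h_j(a_j)\ge w,\qquad \sum_{r<j}h_j(a_r)^2\le w^2 .$$

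Let $E(w)$ be the greatest length of such a sequence. Let $D(n)$ be the largest $J\in\{1,\dots,n\}$ with $E(\sqrt{J/n})\ge J$, or $1$ if there is none. Set

$$W(n)=\sqrt{nD(n)},\qquad S(t)=\min_{1\le n\le t}\Big\{\frac{t\,U(n)}{n}+W(n)\Big\}.$$

With $K$ actions, $E(w)\le 2K$, so $W(n)\le\min\{n,\sqrt{2Kn}\}$.

## 3 The Staggered Master

### 3.1 Algorithm

Fix $\delta\in(0,1)$ and put

$$L=\lceil 3+\ln(MT^2/\delta)\rceil,\qquad \bar U(n)=U(n)+\sqrt{2nL}.$$

The notation $\tilde O$ hides powers of $L$.

The master keeps a mixture $\sigma$, called the *anchor*, and a lower bound $\ell$ on its value. Each phase gives every base one *trial*. A proposal $\pi_s$ receives less weight when its lower confidence bound $b_s$, defined in Section 4.1, is far below $\ell$.

**Algorithm 1 (Staggered Master).** The input includes a baseline tolerance $\gamma\in(0,1]$. Initialize $(\sigma,\ell)=(\pi_0,v_0)$. For phases $p=0,1,\dots$:

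1. Set $\varepsilon=2^{-p}$ and $\eta=\min\{\varepsilon,\gamma\}$. Let $n$ be the least positive integer with $\bar U(n)\le\varepsilon n$. If there is no such $n\le T$, deploy $\sigma$ in all remaining rounds. Otherwise the phase lasts $2N$ rounds, where
$$N=\big\lceil 320L^3\,(M\varepsilon n+W(n))/\eta\big\rceil .$$
2. Draw independent delays $o_1,\dots,o_M$ uniformly from $\{0,\dots,N-1\}$. After $o_i$ rounds, start a fresh copy of base $i$. For $s=1,\dots,n$:
   - Receive $\pi_s$, compute $b_s$, and set $m_s=M+\lceil 4L(\ell-b_s)^+/\eta\rceil$.
   - Give $\pi_s$ weight $1/m_s$ for a window of $2Lm_s$ rounds.
   - Keep the first resulting observation $(x_s,y_s)$ for evaluation. Pass the second to the base and discard the rest.
   - At the end of the window, drop the trial if it produced fewer than two observations, or if $\sum_{r\le s}(\ell-y_r)>\varepsilon n$.
3. In every round, give all remaining weight to $\sigma$.
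4. At the end of the phase, each trial that finished without being dropped nominates the uniform mixture of its $n$ proposals, with score $\frac1n\sum_s y_s-\varepsilon$. If the highest score exceeds $\ell$, replace $(\sigma,\ell)$ by that nominee and its score.

Since $m_s\ge M$, the weights of the trials sum to at most one.

**Theorem 3.1 (Informal).** *If one base is $U$-bounded, Algorithm 1 with $\gamma=1$ has instantaneous regret $\tilde O\big((MU(t/M)+S(t))/t\big)$ in every round $t\ge M$. For finite, linear, kernel and Lipschitz classes, the resulting value of $\Phi$ is optimal up to logarithms.*

## 4 Regret Analysis

We use the following Chernoff bounds. For independent $X_i\in[0,R]$ with $\sum_i\mathbb EX_i=\mu$,

$$\mathbb P\Big(\sum_iX_i>2\mu+RL\Big)\le e^{-L},\qquad \mathbb P\Big(\sum_iX_i<\mu/2-RL\Big)\le e^{-L}. \tag{2}$$

### 4.1 Certifying a proposal

Let $\kappa_s=\sqrt{s/D(s)}$. For each context $x$, let $h_{s,x}$ attain

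$$\omega_s(x)=\max_{h\in H_x}\Big\{h(\pi_s(x))-\frac1{\kappa_s}\sum_{r<s}h(\pi_r(x))^2\Big\}\in[0,1]. \tag{3}$$

Ties are broken by a fixed rule. Put $b_1=-1$. For $s\ge2$, define

$$\hat V_s=\frac2{\kappa_s}\sum_{r<s}h_{s,x_r}(\pi_r(x_r))\,y_r,\qquad \hat\omega_s=\frac1{s-1}\sum_{r<s}\omega_s(x_r),$$

$$b_s=\max\{-1,\ \hat V_s-2\hat\omega_s-8L/\kappa_s\}.$$

This takes one concave maximization per stored context.

**Lemma 4.1.** *Fix policies $\pi_1,\dots,\pi_n$ with $n\le T$, and take one independent observation of each. With probability at least $1-4ne^{-L}$, we have $b_s\le V(\pi_s)$ for all $s$, and*

$$\sum_{s\le n}\big(V(\pi_s)-b_s\big)\le 40L\,W(n).$$

The proof is in Appendix A.

### 4.2 Regret decomposition

Fix a phase and condition on the past. We maintain the invariant

$$V^*-4\varepsilon\le\ell\le V(\sigma), \tag{4}$$

which holds in phase $0$.

It helps to draw the data of the phase in advance. For each base, draw a complete $n$-step run with its training observations. Given its proposals, draw one independent evaluation observation of each. Reveal these observations at the appropriate plays, and use fresh draws for all other plays. This gives the correct law, because each revealed observation is conditionally distributed as a fresh play of its policy.

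The pre-drawn data are independent of the delays. They determine the *schedule* of each trial: the numbers $m_s$, and the step $s_i\le n$ at which the trial finishes or fails the reward test. The actual trial follows this schedule, shifted by $o_i$, unless it is cut short.

Let $\mathcal E$ be the event, determined by the pre-drawn data, on which:

- the conclusion of Lemma 4.1 holds for every base;
- $|\sum_{r\le s}(y_r-V(\pi_r))|\le\sqrt{2nL}$ for every base and every $s\le n$;
- the bounded base obeys its bound $U$.

Lemma 4.1 applies conditionally on the proposals, since no base sees its evaluation data. By the maximal Hoeffding inequality, the second condition fails with probability at most $2e^{-L}$ per base.

Define $z_i(u)=(\ell-V(\pi_s))^+/m_s$ if round $u$ of the schedule of trial $i$ lies in window $s$. Set $z_i(u)=0$ outside the schedule. Number the rounds from the start of the phase. Since $V(\sigma)\ge\ell$,

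$$\ell-V(q_t)\le\sum_{i=1}^M z_i(t-o_i). \tag{5}$$

**Lemma 4.2.** *Assume (4) and $\mathcal E$. Then every trial satisfies*

$$\sum_{s\le s_i}(V^*-V(\pi_s))\le8\varepsilon n,$$

*and its schedule has at most $N$ rounds. If every window produces two observations, then (4) holds in the next phase.*

*Proof.* The reward test gives $\sum_{s\le s_i}(\ell-y_s)\le\varepsilon n+2$. Split

$$V^*-V(\pi_s)=(V^*-\ell)+(\ell-y_s)+(y_s-V(\pi_s)).$$

Since $\varepsilon n\ge\bar U(n)\ge1$, the three sums total at most $4\varepsilon n+(\varepsilon n+2)+\varepsilon n\le8\varepsilon n$.

Next, $\ell\le V^*$ gives $(\ell-b_s)^+\le(V^*-V(\pi_s))+(V(\pi_s)-b_s)$. Using $\eta\le\varepsilon$, the length of the schedule is

$$2L\sum_{s\le s_i}m_s\le 2L(M+1)n+\frac{8L^2}{\eta}\big(8\varepsilon n+40LW(n)\big)\le N .$$

So every trial ends within the phase.

The bounded base has $\sum_{r\le s}(\ell-y_r)\le\bar U(n)\le\varepsilon n$ for all $s$. It therefore passes every reward test, and its score is at least $V^*-2\varepsilon$. Every score is at most the value of its nominee, because $\sqrt{2nL}\le\varepsilon n$. This is (4) with $\varepsilon/2$ in place of $\varepsilon$. ∎

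### 4.3 Pooling the risk

The weights alone only bound the right side of (5) by $M\eta/(4L)$. The delays remove the factor $M$.

**Lemma 4.3.** *Assume (4), and condition on pre-drawn data in $\mathcal E$. Each round of the phase satisfies $V(q_t)\ge\ell-\eta$ with probability at least $1-e^{-L}$.*

*Proof.* The functions $z_i$ are now fixed, so the summands in (5) are independent. Since $b_s\le V(\pi_s)$, each summand lies in $[0,\eta/(4L)]$.

Window $s$ has length $2Lm_s$, so Lemma 4.2 gives

$$\sum_u z_i(u)=2L\sum_{s\le s_i}(\ell-V(\pi_s))^+\le16L\varepsilon n .$$

The delay is uniform on $N$ values. Hence the right side of (5) has mean at most $16LM\varepsilon n/N\le\eta/4$. By (2), it exceeds $3\eta/4$ with probability at most $e^{-L}$. ∎

### 4.4 Main results

The phase lengths are deterministic. Let $\phi_t=5\cdot2^{-p}$ when round $t$ belongs to phase $p$.

**Theorem 4.4.** *Suppose that some base is $(U,\delta/L)$-bounded. With probability at least $1-2\delta$, Algorithm 1 satisfies*

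$$V(q_t)\ge\max\{v_0-\gamma,\ V^*-\phi_t\}\qquad\text{for all }t\le T .$$

*For $\gamma=1$ and $M\le t\le T$,*

$$t\,\phi_t\le\sum_{u\le t}\phi_u=\tilde O\big(M\,U(t/M)+S(t)\big). \tag{6}$$

*If $U(n)=d\sqrt n$ and $D(T)\le K$, a general tolerance $\gamma$ adds $\tilde O\big((Md^2+d\sqrt K)/\gamma\big)$ to (6).*

*Proof.* Write $\varepsilon_p,n_p,N_p$ for the parameters of phase $p$. Since $n_p\ge4^p$, at most $1+\log_4T\le\min\{L,T\}$ phases run trials.

Each half of a window misses its proposal with probability at most $(1-1/m_s)^{Lm_s}\le e^{-L}$. Take a union bound over these events, the first two conditions of $\mathcal E$, and Lemma 4.3 in each of the $T$ rounds. The total is at most $9MT^2e^{-L}\le\delta$. The bounded base contributes at most another $\delta$.

Outside these failures, Lemma 4.2 preserves (4), and $V(q_t)\ge\ell-\eta$ in every round. The first claim follows because $\ell\ge v_0$ and $\eta\le\min\{\varepsilon,\gamma\}$.

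Now let $\gamma=1$ and fix $n\le t$. Phases with $\varepsilon_p<\bar U(n)/n$ contribute at most $5t\bar U(n)/n$ to $\sum_{u\le t}\phi_u$. Every other phase has $n_p\le n$, and minimality of $n_p$ gives $\varepsilon_pn_p\le2\bar U(n_p)$. Such a phase contributes at most

$$10\varepsilon_pN_p=O\big(L^3(M\bar U(n)+W(n))\big).$$

Therefore

$$\sum_{u\le t}\phi_u=\tilde O\big(tU(n)/n+MU(n)+W(n)\big).$$

Take $n$ to be the smaller of $\lceil t/M\rceil$ and a minimizer in the definition of $S(t)$. Concavity of $U$ gives (6).

For general $\gamma$, phase $p$ contributes an additional

$$O\big(L^3\varepsilon_p(M\varepsilon_pn_p+W(n_p))/\gamma\big).$$

When $U(n)=d\sqrt n$ we have $n_p=\tilde O(d^2/\varepsilon_p^2)$, which proves the last claim. ∎

With $b_s=-1$ and $W(n)=n$, the proof uses only that playing a policy returns an independent observation with a bounded reward. That case also covers episodic reinforcement learning in an arbitrary fixed environment.

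## 5 Lower bound

Call an eluder sequence *triangular* if $h_j(a_r)=0$ for all $r<j$. Define $D_0$ and $W_0$ from triangular sequences in the same way as $D$ and $W$. To exclude trivial classes, assume in this section that $h(a)-h(a')\ge1$ for some $x$, $h\in H_x$ and $a,a'\in\mathcal A$.

**Theorem 5.1.** *Suppose that a master satisfies (1) with probability at least $15/16$ on every instance with a $(U,0)$-bounded base. Then, for an absolute constant $c>0$:*

*(a) $\Phi\ge c\min\{T,\ MU(T/M)\}$.*

*(b) $\Phi\ge c\min\{TU(n)/n,\ W_0(n)\}$ for every integer $1\le n\le T$.*

*(c) $\Phi\ge c\min\{\lambda U(T/\lambda),\ W(T)/\lambda^{3/2}\}$ for every integer $1\le\lambda\le T$.*

*The hard instances have one context and rewards in $\{-1,1\}$.*

The proof is in Appendix B. In (b) and (c), a base walks along an eluder sequence before it reveals the optimal action. Any action on the way could be bad without the earlier data showing it. The master must therefore limit the weight of most of them.

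**Corollary 5.2.** *Under the same hypothesis:*

*(i) If $D(n)\le\Lambda D_0(n)$ for all $n\le T$, then*

$$\Phi=\Omega\big(\min\{T,\ MU(T/M)+S(T)\}/\sqrt\Lambda\big).$$

*(ii) If $U(n)=dn^\alpha$ with $\alpha\in[1/2,1)$ and $R=W(T)/U(T)\ge1$, then*

$$\Phi=\Omega\big(U(T)\,R^{(2-2\alpha)/(5-2\alpha)}\big).$$

*Proof.* (i) If $W(n)\le TU(n)/n$ for all $n\le T$, then $S(T)\le2U(T)\le2MU(T/M)$, and (a) suffices. Otherwise let $n$ be the first violation, so that $n\ge2$. Then

$$S(T)\le 2TU(n-1)/(n-1)\le4TU(n)/n.$$

Combine (a) with (b) at this $n$.

(ii) Use (c) with $\lambda=\lfloor R^{2/(5-2\alpha)}\rfloor$. ∎

Since $S(T)\le U(T)+W(T)$, part (ii) and Theorem 4.4 give a dichotomy for every choice of the sets $H_x$. For constant $M$ and $U(n)=dn^\alpha$, an envelope with $\Phi=\tilde O(U(T))$ exists if and only if $W(T)=\tilde O(U(T))$.

## 6 Applications

### 6.1 Minimax rates for standard classes

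**Lemma 6.1.** *We have $D(n)=O(D_0(n)\ln(1+n))$ in both of the following cases.*

- *$H_x=\{\langle\theta,\psi(x,\cdot)\rangle:\|\theta\|\le1\}$, for Hilbert space features with $\|\psi\|\le1$.*
- *$H_x$ consists of all $1$-Lipschitz functions into $[-1,1]$ for some metric on $\mathcal A$.*

The proof is in Appendix C. The second case includes $[-1,1]^{\mathcal A}$, by setting all distances to $2$.

For these classes, Theorem 4.4 and Corollary 5.2 identify the optimal $\Phi$ up to logarithms. For $U(n)=d\sqrt n$, it is the minimum of $T$ and the entry below.

| Rewards at one context | $W(n)$ | Optimal $\Phi$ |
|---|---|---|
| $K$ actions, or linear in $\mathbb R^K$ with an orthonormal basis among the features | $\min\{n,\sqrt{Kn}\}$ | $d\sqrt{MT}+\min\{K^{1/4}\sqrt{dT},\,(dT)^{2/3}\}$ |
| Lipschitz on a fine grid in $[0,1]^k$, $k$ fixed | $n^{(k+1)/(k+2)}$ | $d\sqrt{MT}+(dT)^{(2k+2)/(3k+4)}$ |
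| No structure, at least $T$ actions | $n$ | $d\sqrt{MT}+(dT)^{2/3}$ |

The middle column follows from the lengths of triangular sequences. The longest has length $K$ in the first row. In the second row, the triangular sequences at scale $w$ are exactly the $w$-separated ones.

### 6.2 Choosing an algorithm and tuning exploration

Suppose there are $K$ actions and $U(n)=dn^\alpha\ge\sqrt{Kn}$. Then $S(t)=O(U(t))$, and Theorem 4.4 gives

$$V^*-V(q_t)=\tilde O\big(d\,(M/t)^{1-\alpha}\big)\qquad\text{for all }M\le t\le T.$$

Summing over $t$ recovers the rate of Stochastic CORRAL.

This applies to both examples of Pacchiano et al. (2020a). For UCB against LinUCB, let $U$ be the larger of their square-root regret bounds. Every round then has regret $\tilde O(U(t)/t)$. For a logarithmic grid of $\epsilon$-greedy exploration rates, one of which has regret $\tilde O(n^{2/3})$, every round has regret $\tilde O(t^{-1/3})$ for fixed $K$.

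## 7 Conclusions

A master can control its instantaneous regret in every round while treating its bases as black boxes. The extra cost is additive, depends only logarithmically on the number of bases, and is governed by the reward class at one context.

Like the tuned bound for Stochastic CORRAL, our upper bound uses knowledge of $U$. The lower bounds apply to the protocol of Section 2. They do not cover masters that invent policies or share one observation among many bases. For classes where $D$ is much larger than $D_0$, the exact rate remains open.

## A Proof of Lemma 4.1

**One proposal.** Fix $s\ge2$ and write $\kappa=\kappa_s$. For a context $x$, put $a_r=\pi_r(x)$ and

$$Q(x)=\frac1\kappa\sum_{r<s}h_{s,x}(a_r)^2 .$$

First-order optimality in (3) gives, for every $h\in H_x$,

$$h(a_s)-\frac2\kappa\sum_{r<s}h_{s,x}(a_r)h(a_r)\le\omega_s(x)-Q(x).$$

Apply this to $h=\pm f(x,\cdot)$ and average over $x$. All evaluation contexts have the same law, so with $\bar\omega_s=\mathbb E\omega_s(x)$,

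$$|\mathbb E\hat V_s-V(\pi_s)|\le\bar\omega_s-\mathbb EQ .$$

The summands of $\hat V_s$ are independent and bounded in absolute value by $2/\kappa$. Their second moments sum to at most $4\mathbb EQ/\kappa$. Use the exponential Markov inequality with parameters $\pm\kappa/4$, together with $e^u\le1+u+u^2$ for $|u|\le1$. With probability at least $1-2e^{-L}$, this gives $|\hat V_s-\mathbb E\hat V_s|\le\mathbb EQ+4L/\kappa$. Hence

$$|\hat V_s-V(\pi_s)|\le\bar\omega_s+4L/\kappa .$$

By (2) and $1/(s-1)\le2/\kappa$, with probability at least $1-2e^{-L}$,

$$\bar\omega_s\le2\hat\omega_s+4L/\kappa,\qquad \hat\omega_s\le2\bar\omega_s+2L/\kappa .$$

Together these yield

$$0\le V(\pi_s)-b_s\le5\bar\omega_s+16L/\kappa_s, \tag{7}$$

which also holds for $s=1$.

**Properties of $D$.** Scaling the functions $h_j$ shows that $E$ is non-increasing. Hence $D$ is non-decreasing, and $\sum_{s\le n}1/\kappa_s\le2W(n)$.

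Monotonicity of $E$ also gives, for $s\le n$,

$$D(s)\ge\max\{1,\lfloor sD(n)/n\rfloor\}\ge sD(n)/(2n).$$

Write $D=D(n)$, $\bar\kappa=\sqrt{2n/D}$ and $w_0=\sqrt{2D/n}$. Then $\kappa_s\le\bar\kappa$. By maximality of $D$, we have $E(w)\le D$ whenever $w_0\le w\le1$.

**Summing the errors.** We use the bucketing argument of Russo and Van Roy (2013). Fix $x$ and $w\in[w_0,1]$.

Suppose $\omega_s(x)\ge w$. Then $v=h_{s,x}(a_s)\ge w$ and $\sum_{r<s}h_{s,x}(a_r)^2\le\bar\kappa v$. So $h=(w/v)h_{s,x}\in H_x$ satisfies

$$h(a_s)=w,\qquad \sum_{r<s}h(a_r)^2\le\bar\kappa w .$$

Place such indices $s$, in order, into $\lfloor\bar\kappa/w\rfloor+1$ buckets. Choose each time a bucket on which $\sum h(a_r)^2\le w^2$; one exists by averaging. Each bucket is an eluder sequence at scale $w$. There are therefore at most $(\bar\kappa/w+1)D$ such indices.

If $w_0\le1$, integrating over $w$ gives

$$\sum_{s\le n}\omega_s(x)\le nw_0+D\big(\bar\kappa\ln(1/w_0)+1\big)\le(3+\ln n)W(n)\le LW(n).$$

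If $w_0>1$, the final bound follows from $\sum_s\omega_s(x)\le n\le nw_0$.

Average over $x$ and sum (7). The total is at most $37LW(n)$. ∎

## B Proof of Theorem 5.1

All instances put the context distribution on a single context, so policies are actions. Rewards are $\pm1$, and $v_0=-1$.

### B.1 Part (a)

Let $n=\lceil2T/M\rceil\le3T/M$ and $\varepsilon=\min\{1,U(n)/n\}$. Scale $h$ to obtain $f\in H_x$ with $f(a)-f(a')=\varepsilon$. Take $\Pi=\{a,a'\}$ with baseline $a'$.

Every base proposes $a'$, except that base $I$ switches to $a$ after $n$ observations. Base $I$ is $(U,0)$-bounded.

If no base ever switches, at most $M/2$ bases receive $n$ observations. So for some $I$, action $a$ is never proposed with probability at least $1/2$. This event intersects (1), and therefore $\phi_t\ge\varepsilon$ for all $t$. Thus

$$\Phi\ge T\varepsilon\ge\min\{T,\ MU(T/M)/3\}.$$

In particular, $\Phi\ge\sqrt T/3$. ∎

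### B.2 A base that walks along a sequence

**Lemma B.1.** *Let $J,k\ge1$ be integers and let $n=Jk$. Let $a_0,\dots,a_{J+1}$ be actions, and let $g_1,\dots,g_{J+1}\in\frac14H_x$ satisfy $g_j(a_j)=\rho>0$. Suppose that every row and column of the strictly lower triangular array $(g_j(a_r))_{r<j}$ has Euclidean norm at most $\tau$. If*

$$4\tau\le\varepsilon\le\min\Big\{\rho,\frac{U(n)}{2n}\Big\},\qquad k\rho^2+\frac{\tau^2T}{J}\le\frac1{200},$$

*then $\Phi\ge\min\{T\varepsilon/2,\ n\rho/128\}$.*

*Proof.* The actions are distinct because $\rho>\tau$. In every instance the baseline is $a_0$ and all $M$ bases are identical.

*Instance $0$.* Let $f_0=(\varepsilon/\rho)g_{J+1}$ and $\Pi=\{a_0,\dots,a_{J+1}\}$. The base proposes each of $a_1,\dots,a_J$ for $k$ steps, and then proposes $a_{J+1}$ forever.

Here $V^*=\varepsilon$, and $|f_0(a_r)|\le\tau$ for $r\le J$. The gaps of $a_0,\dots,a_J$ lie in $[3\varepsilon/4,5\varepsilon/4]$. By concavity of $U$, the base is $(U,0)$-bounded.

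*Instance $j$, for $1\le j\le J$.* Let $f_j=f_0-g_j\in\frac12H_x$ and $\Pi=\{a_0,\dots,a_j\}$. The base makes the same first $jk$ proposals and then proposes the best action of $\Pi$.

We have $|f_j(a_r)|\le2\tau$ for $r<j$, and $|f_j(a_j)+\rho|\le\tau$. So the earlier actions have gaps at most $4\tau$, and the gap of $a_j$ lies in $[\rho/4,\rho+3\tau]$. After $s$ steps the base has regret at most

$$4\tau\min\{s,n\}+\rho\min\{s,k\}\le U(s)/2+\sqrt{s/200}\le U(s).$$

The hypothesis on the master therefore applies in every instance.

*Stages.* Stage $1$ starts in round $1$. Stage $j$ ends with the $k$-th play of $a_j$, and stage $j+1$ starts in the next round. Until stage $j$ ends, only $a_0,\dots,a_j$ are available, and the bases behave identically in instances $0$ and $j$.

Suppose that, under $\mathbb P_0$, stage $J$ ends by round $T$ with probability less than $1/2$. Then with positive probability (1) holds and $a_{J+1}$ is never available. This forces $\Phi\ge T\varepsilon/2$. Assume from now on that the probability is at least $1/2$.

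Let $Z_j$ be the sum of $q_t(a_j)$ over the rounds $t\le T$ of stage $j$. The expected number of plays of $a_j$ made while this running sum is below $k/8$ is at most $k/8$. By Markov's inequality,

$$\mathbb P_0(\text{stage $j$ ends by round $T$ and }Z_j<k/8)\le1/8 .$$

*Change of measure.* Let $G_j$ be the event that $\rho\,q_t(a_j)/4\le\phi_t$ in all rounds $t\le T$ of stage $j$. Gaps are non-negative, so (1) in instance $j$ gives $\mathbb P_j(G_j)\ge15/16$.

For $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$, the KL divergence is at most $\frac43(\mu-\mu')^2$. Let $T_r$ be the total number of plays of $a_r$. Stop the history at the end of stage $j$ or at round $T$, whichever comes first. By the chain rule, the divergence between its laws under $\mathbb P_0$ and $\mathbb P_j$ is at most

$$\frac43\Big(k\rho^2+\sum_{r<j}\mathbb E_0[T_r]\,g_j(a_r)^2\Big).$$

By the column bound, the average of this over $j$ is at most $\frac43(k\rho^2+\tau^2T/J)\le1/150$. Pinsker's and Jensen's inequalities give

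$$\frac1J\sum_j\mathbb P_0(G_j^c)\le\frac1{16}+\frac1{\sqrt{300}}\le\frac18 .$$

Hence the average over $j$ of $\mathbb P_0(G_j,\ Z_j\ge k/8)$ is at least $\frac12-\frac18-\frac18=\frac14$.

The stages are disjoint, so $\Phi\ge\frac\rho4\sum_jZ_j\mathbf 1_{G_j}$ on every sample path. Taking expectations gives $\Phi\ge Jk\rho/128$. ∎

### B.3 Part (b)

If $D_0(n)\le2$, the bound $\Phi\ge\sqrt T/3$ suffices. Otherwise take a triangular sequence of length $J+2=D_0(n)$ at scale $\sqrt{D_0(n)/n}$. Set

$$k=\lceil n/J\rceil,\qquad \rho=\tfrac1{20}\sqrt{J/n},\qquad \tau=0,\qquad \varepsilon=\min\{\rho,\ U(n)/(4n)\}.$$

Scale its functions so that $g_j(a_j)=\rho$. Since $n\le Jk\le2n$, Lemma B.1 applies with $Jk$ in place of $n$. The claim follows from $n\rho\ge W_0(n)/(20\sqrt3)$ and $T\ge n$. ∎

### B.4 Part (c)

Write $D=D(T)$ and $w=\sqrt{D/T}$. If $D<192\lambda^2$, the bound $\Phi\ge\sqrt T/3$ again suffices.

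Otherwise take an eluder sequence of length $D$ at scale $w$, scaled so that $h_j(a_j)=w$. Distribute it in order among $B=32\lambda^2$ buckets, placing $a_j$ in a bucket that minimizes $\sum_rh_j(a_r)^2$. The largest bucket has at least $D/B$ elements, and its squared row norms are at most $w^2/B$.

At least half of its columns have squared norm at most $2w^2/B$. Keep $J+2=\lceil D/(2B)\rceil$ of these indices. Then $D/(192\lambda^2)\le J\le T/\lambda$.

Set $k=\lceil T/(\lambda J)\rceil$, so that $n=Jk\in[T/\lambda,2T/\lambda]$. Let

$$\varepsilon=\min\Big\{\frac{\lambda U(T/\lambda)}{4T},\ \frac{w}{300\lambda^{3/2}}\Big\},\qquad \rho=\lambda\varepsilon,\qquad g_j=\frac\rho w h_j,\qquad \tau=\frac\varepsilon4 .$$

Then $g_j\in\frac14H_x$, the row and column norms are at most $\tau$, and $\varepsilon\le\min\{\rho,U(n)/(2n)\}$. Also

$$k\rho^2+\frac{\tau^2T}J\le(384\lambda^3+12\lambda^2)\frac{\varepsilon^2}{w^2}\le\frac1{200}.$$

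Since $n\rho\ge T\varepsilon$, Lemma B.1 gives $\Phi\ge T\varepsilon/128$. This is the claim, because $Tw=W(T)$. ∎

## C Proof of Lemma 6.1

We may assume $J=D(n)\ge2$. Take an eluder sequence of length $J$ at scale $w=\sqrt{J/n}$. A triangular sequence of length $\Delta$ at scale $w/2$ gives

$$D_0(n)\ge\max\{1,\lfloor\min\{\Delta,J/4\}\rfloor\}.$$

It therefore suffices to find one with $\Delta=\Omega(J/\ln(1+n))$.

**Lipschitz classes.** Each $a_j$ has at most four predecessors within distance $w/2$, since $h_j\ge w/2$ at all of them. Greedy coloring with five colors gives at least $J/5$ actions at pairwise distance greater than $w/2$. The functions $(w/2-\operatorname{dist}(\cdot,a_j))^+$ make them a triangular sequence.

**Linear and kernel classes.** Write $\psi_j=\psi(x,a_j)$ and $h_j=\langle\theta_j,\psi(x,\cdot)\rangle$. Let $\Gamma$ be the Gram matrix of the $\psi_j$, and let

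$$\Sigma_j=w^2I+\sum_{r<j}\psi_r\psi_r^\top.$$

Then $\|\theta_j\|^2_{\Sigma_j}\le2w^2$, so Cauchy–Schwarz gives $\|\psi_j\|^2_{\Sigma_j^{-1}}\ge1/2$. By the matrix determinant lemma,

$$\ln\det(I+\Gamma/w^2)=\sum_j\ln\big(1+\|\psi_j\|^2_{\Sigma_j^{-1}}\big)\ge J\ln\tfrac32 .$$

Scan the vectors in order. Select each one whose distance from the span of those already selected is at least $w/2$. The normalized residuals show that the $\Delta$ selected actions form a triangular sequence at scale $w/2$.

Projecting onto their span and its orthogonal complement gives $\Gamma=\Gamma_1+\Gamma_2$, with both terms positive semidefinite. The matrix $\Gamma_1$ has rank at most $\Delta$ and trace at most $J$, and $\operatorname{tr}\Gamma_2\le Jw^2/4$. Hence

$$\ln\det(I+\Gamma/w^2)\le\ln\det(I+\Gamma_1/w^2)+\operatorname{tr}\Gamma_2/w^2\le\Delta\ln(1+n)+J/4 .$$

Comparing the two bounds gives $\Delta\ge0.15\,J/\ln(1+n)$. ∎
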